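\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{\bf A short proof of consistency for closed-form estimators in a weighted exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Vila, Nakano and Saulo that their closed-form estimators for a weighted exponential family are strongly consistent for power generators. The proof uses one integration by parts and the inequality $\log w<w$. It needs no special functions and evaluates no logarithmic moment.
\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the proof of consistency for the estimators that \citet{VNS2024} proposed for the densities
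\begin{align}\label{pdf}
f(x;\mu,\sigma)
=
\frac{(\mu\sigma)^{\mu+1}}{(\sigma+1)\Gamma(\mu+1)}\,
[1+T(x)]\,|T'(x)|\,T(x)^{\mu-1}e^{-\mu\sigma T(x)},
\quad x>0.
\end{align}
Here $\mu,\sigma>0$, and the generator $T$ is a monotone, twice differentiable bijection of $(0,\infty)$. In their notation, \eqref{pdf} is the weighted case $a=b$, which is the setting of their main result, Theorem 4.1. That theorem concerns the generators $T(x)=x^{-s}$, $s\neq0$, four of which are listed in Table \ref{table}.

\begin{table}[ht]
\caption{Members of \eqref{pdf} with a power generator, from \citet{VNS2024}.}
\label{table}
\medskip
\centering
\begin{tabular}{lcccr}
\hline
Distribution & $\mu$ & $\sigma$ & $T(x)$ & $s$\\
\hline
Weighted Lindley & $\phi$ & $\lambda/\phi$ & $x$ & $-1$\\
Weighted inverse Lindley & $\phi$ & $\lambda/\phi$ & $1/x$ & $1$\\
Weighted Nakagami & $m$ & $1/\Omega$ & $x^2$ & $-2$\\
Weighted inverse Nakagami & $m$ & $1/\Omega$ & $1/x^2$ & $2$\\
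\hline
\end{tabular}
\end{table}

The estimators follow the construction of \citet{YeChen2017} for the gamma distribution, and for $T(x)=x$ they are due to \citet{KimJang2021}. We know of two earlier proofs of the theorem for general $s$. \citet{VNS2024} represent the model through a mixture of two gamma laws, evaluate six expectations with the help of the digamma function, and leave their substitution into a radical to the reader. The closest work to ours is \citet{VilaSaulo2024}. From the same mixture and from gamma and digamma moment formulas (their Propositions 2.1--2.4), they deduce the two relations \eqref{relations} below, which are their equations (8) and (10). They then solve a quadratic equation for $\sigma$. Neither paper shows why the root taken is the right one, and Remark \ref{rem-sign} shows that this needs an argument. The family also appears in \citet{Ramos2021}, whose general consistency result (their Theorem 2.1) is local and concerns whichever root lies near the true parameter.

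Our tool is the classical Stein identity for the gamma law \citep[see][]{DiaconisZabell1991}. Its use for estimators of this kind is known: \citet[Example 3.7]{Ebner2023} recover the estimators of Ye and Chen from the test functions $1$ and $\log w$, and \citet{Papadatos2022} uses a similar identity for the beta law.

This note obtains the two relations of Vila and Saulo directly from that identity, which removes the mixture and all the gamma and digamma formulas. It then identifies the root by two pointwise inequalities, so that the radical is never computed.

Section \ref{sec-est} recalls the estimators. Section \ref{sec-asy} contains the theorem and its whole proof. Section \ref{sec-tab} returns to the distributions of Table \ref{table}.

\section{The estimators}\label{sec-est}

For $Y$ with density \eqref{pdf}, let $\bm Y=(Y_1^*,\ldots,Y_6^*)^\top$ have components
\begin{align*}
Y_1^*&=\log Y, &
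Y_2^*&=\frac{T''(Y)}{T'(Y)}\,Y\log Y, &
Y_3^*&=\frac{T'(Y)}{1+T(Y)}\,Y\log Y,\\
Y_4^*&=\frac{T'(Y)}{T(Y)}\,Y\log Y, &
Y_5^*&=T'(Y)\,Y\log Y, &
Y_6^*&=T(Y).
\end{align*}
For $\bm y=(y_1,\ldots,y_6)^\top$, write $z=1+y_1+y_2+y_3-y_4$ and
\begin{align*}
g_1(\bm y)&=\frac{z(1-y_6)+y_5+\sqrt{[z(1-y_6)+y_5]^2+4zy_6(z-y_4)}}{2zy_6},\\
g_2(\bm y)&=\frac{z}{g_1(\bm y)\,y_5-y_4}.
\end{align*}
The estimators of \citet{VNS2024} are $\widehat\sigma=g_1(\overline{\bm Y})$ and $\widehat\mu=g_2(\overline{\bm Y})$, where $\overline{\bm Y}$ is the average of $\bm Y$ over a random sample of size $n$. Observe that $g_1$ is the quadratic formula, with the plus sign, for the polynomial
\begin{align}\label{Q}
Q(t)&=zy_6\,t^2-[z(1-y_6)+y_5]\,t-(z-y_4)\nonumber\\
&=z(t+1)(ty_6-1)-(ty_5-y_4).
\end{align}

\section{Asymptotic behavior of the estimators}\label{sec-asy}

Since $\overline{\bm Y}\to\E(\bm Y)$ almost surely whenever $\bm Y$ is integrable, consistency comes down to the values of $g_1$ and $g_2$ at $\E(\bm Y)$. These are given by Theorem 4.1 of \citet{VNS2024}, which we now prove.

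\begin{theorem}\label{main}
Let $\mu,\sigma>0$ and $T(x)=x^{-s}$ with $s\neq0$. Then $g_1(\E(\bm Y))=\sigma$ and $g_2(\E(\bm Y))=\mu$.
\end{theorem}

\begin{proof}
The variable $W=T(Y)$ has density proportional to $(1+w)w^{\mu-1}e^{-\mu\sigma w}$ on $(0,\infty)$, and $\log W=-s\log Y$ gives
\begin{align}\label{stats}
Y_1^*+Y_2^*=Y_4^*=\log W,\quad
Y_3^*=\frac{W\log W}{1+W},\quad
Y_5^*=W\log W,\quad
Y_6^*=W.
\end{align}
All expectations below are finite, because $w^{\mu-1}|\log w|$ is integrable near $0$ and the density decays exponentially. Put $\bm y=\E(\bm Y)$, so that $z=1+y_3$.

\smallskip
\emph{Step 1: $\sigma$ is a root of $Q$.}
Let $h(w)$ be one of $1$, $1+w$ and $(1+w)\log w$. The function $h(w)w^{\mu}e^{-\mu\sigma w}$ vanishes at $0$ and at $\infty$, so its derivative $[wh'(w)-\mu(\sigma w-1)h(w)]\,w^{\mu-1}e^{-\mu\sigma w}$ has integral zero. That is,
\begin{align}\label{stein}
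\mu\,\E\left[\frac{(\sigma W-1)\,h(W)}{1+W}\right]
=\E\left[\frac{W h'(W)}{1+W}\right].
\end{align}
As $\sigma W-1=(\sigma+1)W-(1+W)$, the choice $h=1$ gives $\E[W/(1+W)]=1/(\sigma+1)$. The other two choices then read
\begin{align}\label{relations}
\mu(\sigma y_6-1)=\frac{1}{\sigma+1}
\qquad\text{and}\qquad
\mu(\sigma y_5-y_4)=z.
\end{align}
Hence $Q(\sigma)=z/\mu-z/\mu=0$ by \eqref{Q}.

\smallskip
\emph{Step 2: $g_1(\bm y)$ is the only positive root of $Q$.}
Since $-1/w<\log w<w$ for all $w>0$,
\begin{align*}
z=1+\E\left[\frac{W\log W}{1+W}\right]>0
\qquad\text{and}\qquad
z-y_4=1-\E\left[\frac{\log W}{1+W}\right]>0.
\end{align*}
Thus $Q$ has leading coefficient $zy_6>0$ and constant term $-(z-y_4)<0$. Its roots are therefore real and of opposite signs, and $g_1(\bm y)$ is the larger one.

\smallskip
The two steps give $g_1(\bm y)=\sigma$. By \eqref{relations}, the denominator of $g_2(\bm y)$ is then $z/\mu>0$, so $g_2(\bm y)=\mu$.
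\end{proof}

The proof shows that the radicand and both denominators in $g_1$ and $g_2$ are positive at $\E(\bm Y)$, so these functions are smooth near that point. The strong law of large numbers now gives $(\widehat\mu,\widehat\sigma)\to(\mu,\sigma)$ almost surely. Moreover, $\bm Y$ has a finite covariance matrix $\bm\Sigma$, for the same reason that it has a finite mean. By the central limit theorem and the delta method,
\begin{align}\label{clt}
\sqrt n\,(\widehat\mu-\mu,\ \widehat\sigma-\sigma)^\top
\longrightarrow N_2(\bm 0,\bm A\bm\Sigma\bm A^\top)
\quad\text{in distribution},
\end{align}
where $\bm A$ is the Jacobian matrix of $(g_2,g_1)$ at $\E(\bm Y)$.

\begin{remark}\label{rem-sign}
The relations \eqref{relations} alone do not imply the theorem. To see this, fix $\mu$ and $\sigma$, keep $\bm y$, $z$ and $Q$ as in the proof, and change the generator to $T(x)=e^rx^{-s}$. The law of $W$ is unchanged, and $\log W$ becomes $\log W-r$ in \eqref{stats}. So $(z,y_4,y_5,y_6)$ is replaced by $(z-r/(\sigma+1),\,y_4-r,\,y_5-ry_6,\,y_6)$, which still satisfies \eqref{relations}. The new polynomial is
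\[
Q_r(t)=Q(t)-\frac{r\,(ty_6-1)(t-\sigma)}{\sigma+1},
\qquad\text{with}\qquad
Q_r'(\sigma)=Q'(\sigma)-\frac{r}{\mu(\sigma+1)^2}.
\]
For large $r$ it has degree two and $Q_r'(\sigma)<0$. At the root selected by $g_1$, however, the derivative is the nonnegative square root of the discriminant. Hence $g_1$ selects the other root, and $\widehat\sigma$ is inconsistent for this generator.
\end{remark}

\begin{remark}
The version of the theorem in \citet{VilaSaulo2024} also covers the unweighted case $a\neq b$. There $W$ has density proportional to $w^{\mu-1}e^{-\mu\sigma w}$, and the claim is that $\sigma=1/y_6$ and $\mu=1/(\sigma y_5-y_4)$. Identity \eqref{stein} then holds without the denominators $1+W$, and the choices $h=1$ and $h=\log w$ are exactly these two statements. This is the gamma example of \citet{Ebner2023}.
\end{remark}

\section{Estimators for the distributions of Table \ref{table}}\label{sec-tab}

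In each case below, the parameters are smooth functions of $(\mu,\sigma)$. Their estimators are therefore strongly consistent and asymptotically normal, by Theorem \ref{main} and \eqref{clt}.

\paragraph{Weighted Lindley and weighted inverse Lindley distributions.}
Use \eqref{stats} with $W=Y$ and $W=1/Y$, respectively. The estimators are $\widehat\phi=\widehat\mu$ and $\widehat\lambda=\widehat\mu\,\widehat\sigma$.

\paragraph{Weighted Nakagami and weighted inverse Nakagami distributions.}
Use \eqref{stats} with $W=Y^2$ and $W=1/Y^2$, respectively. The estimators are $\widehat m=\widehat\mu$ and $\widehat\Omega=1/\widehat\sigma$.

\end{document}
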